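# Tight Sub-optimality Bounds for Offline RL with Perturbed ReLU Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

VIPeR (Nguyen-Tang and Arora, 2023) obtains pessimism in offline reinforcement learning by taking the minimum of wide ReLU networks trained with Gaussian perturbations. We show that its worst-case sub-optimality is, up to logarithmic factors,
$$H\min\Big\{1,\ \sigma\sqrt{\kappa\tilde dH/K}+\frac{B^3}{\sigma^2+\nu^2}\Big\}.$$
Here $K$ is the number of trajectories, $H$ the horizon, $\kappa$ the concentrability, $\tilde d$ the effective dimension, $B$ the radius of the function class, $\sigma$ the noise level and $\nu$ the initialization scale. The lower bound holds at every noise level. The upper bound holds for independent trajectories, networks with a bias term, and noise exceeding $B$ by logarithmic factors.

The second term is absent from the published $\tilde O(K^{-1/2})$ guarantee, which is false as stated: with the prescribed parameters, VIPeR loses $\Omega(1/\log K)$ on a two-state bandit. Tuning the noise gives $K^{-1/3}$ and no better. The rate $K^{-1/2}$ returns when $\nu$ reaches order $K^{1/4}$, and the bound then improves on the published one by a factor $\sqrt{\kappa\tilde d}$. The upper bound rests on a dimension-free inequality that controls the bias of neural tangent kernel regression through the posterior variance instead of its square root.

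## 1 Introduction

Offline reinforcement learning (RL) must choose a policy without trying the actions that its dataset omits. The standard safeguard is pessimism: subtract a confidence width from each estimated value before acting greedily (Jin et al., 2021). For neural networks this width is expensive to compute, and the minimum of an ensemble is a common substitute.

Nguyen-Tang and Arora (2023), henceforth [NA23], proposed a justification of this substitute. Their algorithm, VIPeR, perturbs both the regression targets and the center of the weight penalty. Their analysis linearizes the network at initialization and concludes that the ensemble reproduces the confidence width of the neural tangent kernel (NTK). However, a weight perturbation large enough for pessimism moves every neuron by at least the order of its own length, so this linearization is unavailable. This raises the question of *what rate a perturbed ReLU ensemble attains, and how far tuning can improve it.*

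We answer with matching lower and upper bounds. The obstruction appears at an unobserved action midway between two observed inputs, each at distance $\epsilon$. An admissible reward can dip there by $B\epsilon$. A randomly perturbed ReLU network is smoother than such a reward, and the ensemble spreads by only $(\sigma^2+\nu^2)^{1/2}\epsilon^{3/2}$. A dip of depth $B^3/(\sigma^2+\nu^2)$ therefore goes unnoticed, however often the neighbors are observed. We prove this for gradient descent on networks of polynomial width. We then show that, for networks with a bias term, no arrangement of data in any dimension is worse by more than logarithmic factors.

## 2 Related Work

**Randomized value functions.** Perturbed regression for RL goes back to Osband et al. (2016). Osband et al. (2018) studied randomized priors, and Ishfaq et al. (2021) obtained optimism from the maximum of several perturbed fits. Known negative results concern shared targets (Ghasemipour et al., 2022) or linear ensembles with too few members (Janz et al., 2026). Our obstruction occurs at horizon one and weakens only logarithmically with the ensemble size.

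**Uncertainty of wide ensembles.** Lee et al. (2019) observed that wide ensembles draw their prior from one kernel and train with another. He et al. (2020) proved that the resulting variance is at most the NTK posterior variance, and corrected it by adding a linearized network. Zanger et al. (2026) extended these ideas to random network distillation. Diaz-Bone et al. (2026) observed empirically that ReLU priors lose their uncertainty between clusters of data. That overly smooth priors give poor coverage is classical (Knapik et al., 2011), and that large initializations linearize homogeneous networks is due to Chizat et al. (2019). To our knowledge, earlier work does not determine the cost of the mismatch for decisions or the scale needed to remove it.

**Pointwise error of kernel regression.** The usual bias bound is proportional to the posterior standard deviation. Schaback (1999) doubled interpolation rates for targets of higher smoothness. Theorem 3 instead uses bounded random-feature weights, and holds pointwise for every design. Its proof borrows the idea of testing an equation against a weighted copy of its solution, which Mayboroda and Maz'ya (2009) used for the biharmonic equation.

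## 3 Preliminaries

### 3.1 Episodic Markov decision processes

We follow [NA23]. An MDP has $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$. The set $\mathcal X=\mathcal S\times\mathcal A$ is a finite subset of the unit sphere of $\mathbb R^d$. The Bellman operator is $\mathbb B_hV=r_h+\mathbb P_hV$. We write $\mathrm{SubOpt}(\pi;s_1)=V_1^*(s_1)-V_1^\pi(s_1)$, and $\mathrm{SubOpt}(\pi)$ for its average over the initial state.

**Offline regime.** The data are $K$ independent trajectories of a behavior policy $\mu$, and $n=K/H$ is an integer. The model of [NA23] also allows dependent trajectories, so our lower bound applies to it.

**Notation.** The letters $c,C$ denote positive absolute constants. A tilde on $O$, $\Omega$ or $\Theta$ hides logarithms of $K,H,SA,1/\delta$. The standard normal distribution function is $\Phi$. If $L$ is a finite linear combination of point evaluations and $\mathsf k$ is a kernel, then $\|L\|_{\mathsf k}^2=(L\otimes L)\mathsf k$.

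### 3.2 Overparameterized neural networks

The network is $f(x;W)=m^{-1/2}\sum_{i=1}^m b_i(w_i^\top x)_+$, with gradient $g(x;W)$ in $W$. For $i\le m/2$, we independently initialize $w_i=w_{i+m/2}\sim\mathcal N(0,\nu^2I_d)$ and $b_i=-b_{i+m/2}\sim\mathrm{Unif}\{\pm1\}$. Only $W$ is trained, starting from this value $W_0$. In [NA23], $\nu^2=1/d$.

Let $w\sim\mathcal N(0,I_d)$ and $\phi(y)(w)=y\,1\{w^\top y\ge0\}$. With $u=\langle y,z\rangle$, the covariance of a random network and the NTK are (Cho and Saul, 2009)
$$\Sigma(u)=\mathbb E[(w^\top y)_+(w^\top z)_+]=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}{2\pi}=\sum_{\ell\ge0}a_\ell u^\ell,$$
$$\Theta(u)=\mathbb E\langle\phi(y),\phi(z)\rangle=\frac{u(\pi-\arccos u)}{2\pi}=\sum_{\ell\ge1}\ell a_\ell u^\ell .$$
Here $a_0=1/(2\pi)$, $a_1=1/4$, $a_\ell=0$ for odd $\ell\ge3$, and $a_\ell\asymp\ell^{-5/2}$ for even $\ell\ge2$. We also write $\Theta(y,z)$ for $\Theta(\langle y,z\rangle)$.

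## 4 Algorithm

VIPeR divides the trajectories into $H$ buckets of size $n$ and sets $\tilde V_{H+1}=0$. For $h=H,\dots,1$, it proceeds as follows.

1. From step $h$ of bucket $h$, form inputs $X_k=(s_h^k,a_h^k)$ and targets $Y_k=r_h^k+\tilde V_{h+1}(s_{h+1}^k)$.
2. For each $i\le M$, draw $\xi^i\sim\mathcal N(0,\sigma^2I_n)$ and $\zeta^i\sim\mathcal N(0,\tau^2I_{md})$. Obtain $W^i$ by $J$ gradient steps of size $\eta$, started at $W_0$, on
$$\tfrac12\sum_k\big(f(X_k;W)-Y_k-\xi_k^i\big)^2+\tfrac\lambda2\|W+\zeta^i-W_0\|^2 .$$
3. Let $\tilde Q_h$ be $\min_if(\cdot;W^i)$ clipped to $[0,2(H-h+1)]$. Let $\tilde\pi_h$ be greedy, with ties broken uniformly, and let $\tilde V_h=\max_a\tilde Q_h(\cdot,a)$.

The parameter $\tau$ resolves an ambiguity. Algorithm 1 of [NA23] gives $\zeta$ covariance $\sigma^2I_d$, although $\zeta$ is added to a vector in $\mathbb R^{md}$. Their Lemma E.2, which gives the law of the ensemble, requires $\tau=\sigma$. Their Lemma F.1, which keeps training near $W_0$, bounds $\|\zeta\|$ by $\tilde O(\sigma\sqrt d)$ and corresponds to $\tau=\sigma/\sqrt m$. We regard $\tau=\sigma$ as the intended algorithm. Our lower bound covers both readings.

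## 5 Sub-optimality Analysis

**Definition 1 (Wide regime).** Fix a failure level $\delta\in(0,1/5)$ and put $P=K+SA+M+B+\sigma+\nu+\nu^{-1}+\lambda+\lambda^{-1}+\delta^{-1}$. The wide regime is $m\ge P^C$, $\eta\le(\lambda+n)^{-1}$ and $\eta\lambda J\ge C\log P$, for a sufficiently large $C$.

**Definition 2 (Ridge residual and effective dimension).** Let $\mathcal K$ be the Gram matrix of $\Theta$ on inputs $X_1,\dots,X_n$. For a test point $x$, put
$$\alpha=(\mathcal K+\lambda I)^{-1}\Theta(X,x),\qquad L\varphi=\varphi(x)-\sum_k\alpha_k\varphi(X_k),\qquad U(x)^2=L[\Theta(\cdot,x)].$$
Thus $L\varphi$ is the bias of ridge regression on $\varphi$, and $U^2$ is the posterior variance. We add a subscript $h$ for the inputs of step $h$, and set $\tilde d=\max_h\log\det(I+\mathcal K_h/\lambda)/\log(1+n/\lambda)$.

Let $\mathcal Q^*$ consist of the functions $y\mapsto\mathbb E\langle v(w),\phi(y)(w)\rangle$ with $\sup_w\|v(w)\|<B$. This class and the first two assumptions below are those of [NA23].

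**Assumption 1 (Completeness).** $\mathbb B_hV\in\mathcal Q^*$ for every $h$ and every $V:\mathcal S\to[0,H+1]$.

This forces $B\ge2H$, since functions in $\mathcal Q^*$ are bounded by $B/2$.

**Assumption 2 (Optimal-policy concentrability).** The occupancies of an optimal policy $\pi^*$ satisfy $d_h^*\le\kappa d_h^\mu$ for every $h$.

**Assumption 3 (Bias term).** Some $\bar e$ with $\|\bar e\|\le3$ satisfies $\langle\bar e,x\rangle=1$ for all $x\in\mathcal X$.

Assumption 3 holds when the inputs have a constant coordinate of size at least $1/3$. We begin with the lower bound.

**Theorem 1.** *There are absolute constants $c,C_0$ with the following property. Let $H,N,M\ge1$, $B\ge20H$, $\kappa\ge C_0$, $\lambda,\nu>0$, $0\le\tau\le\sigma$, and $n\ge C_0\kappa N\max\{1,\lambda\}$. There is an instance with $N+1$ states, three actions and deterministic rewards that satisfies Assumptions 1–3 and always has $\tilde d\le2N+2$. On this instance, in the wide regime, with probability at least $1/7$,*
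$$\mathrm{SubOpt}(\tilde\pi)\ge cH\min\left\{1,\ \sigma\sqrt{\frac{\kappa N\log(2M)}{n}}+\frac{B^3}{(\tau^2+\nu^2)\log(2M)}\right\}.$$

**Corollary 1.** *Use the parameters of [NA23, Theorem 1] with $\delta=1/100$, in the wide regime. For every large $K$ there is an instance with $H=1$, $S=2$, $A=3$, $d=7$, $B=20$, $\kappa=C_0$ and $\tilde d\le4$ on which $\mathrm{SubOpt}(\tilde\pi)\ge c/\log K$ with probability at least $1/7$. If $\tau=\sigma/\sqrt m$, the same holds with $c$ in place of $c/\log K$. Under either reading, Theorems 1 and 2 of [NA23] fail.*

The next theorem shows that both terms in Theorem 1 have the right order.

**Theorem 2.** *Let $\tau=\sigma$ and $1\le\lambda\le2$. Suppose that $q\ge1$ satisfies*
$$(1-\Phi(-q))^M\le\frac{\delta}{SAH},\qquad q\sigma\ge C\Big(B\log^{3/2}(3K)+H\sqrt{\log(SAH/\delta)}\Big).$$
*Put $\bar q=\sqrt{2\log(MSAH/\delta)}$. Under Assumptions 1 and 3, in the wide regime, with probability at least $1-4\delta$, every $s_1$ satisfies*
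$$\mathrm{SubOpt}(\tilde\pi;s_1)\le2\bar q\sigma\,\mathbb E_{\pi^*}\Big[\sum_hU_h(s_h,a_h)\,\Big|\,s_1\Big]+\frac{CHB^3\log^{9/2}(3K)}{q^2(\sigma^2+\nu^2)}+\frac1K.$$
*Under Assumption 2, with probability at least $1-\delta$,*
$$\mathbb E_{\pi^*}\sum_hU_h(s_h,a_h)\le CH\sqrt{\kappa\big(\tilde d\log(1+n)+\log(H/\delta)\big)/n}.$$

**Remark 1.** The ensemble size of [NA23] corresponds to $q=1$. For large $M$ one can take $q\asymp\sqrt{\log M}$, so the two theorems also agree in their dependence on $M$.

For the next statement, the worst case is over instances satisfying Assumptions 1–3 with effective dimension at most a given $\tilde d\ge4$.

**Corollary 2.** *Let $\tau=\sigma$, $1\le\lambda\le2$, $B\ge20H$, $\kappa\ge C_0$, and $\varrho:=\kappa\tilde dH/K\le c$. In the wide regime, every choice of $\sigma,\nu,M$ has worst-case sub-optimality at least*
$$cH\min\Big\{1,\ B\varrho^{1/3},\ \frac{B^3}{\nu^2\log(2M)}\Big\}$$
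*with probability at least $1/7$. Conversely, with the ensemble size of [NA23], each of the following holds with probability at least $1-5\delta$.*

*(a) For any $\nu$, a choice $\sigma=\tilde\Theta(B\varrho^{-1/6})$ attains $\tilde O(BH\varrho^{1/3})$.*

*(b) For $\nu\ge B\varrho^{-1/4}$, a choice $\sigma=\tilde\Theta(B)$ attains $\tilde O(BH\varrho^{1/2})$.*

**Remark 2.** With the problem parameters fixed, the rate $\tilde O(K^{-1/2})$ requires $\nu^2\log(2M)=\tilde\Omega(\sqrt K)$. At the usual initialization this means an ensemble of size $\exp(\tilde\Omega(\sqrt K))$. Square-root dependence on $\kappa$ is known for other algorithms (Rashidinejad et al., 2021). Part (b) identifies the initialization scale at which VIPeR attains it.

| Result | Noise level | Initialization | Sub-optimality |
|---|---|---|---|
| Claim of [NA23] | prescribed | $\nu^2=1/d$ | $\tilde O(\kappa H^{5/2}\tilde d/\sqrt K)$ |
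| Corollary 1 | prescribed | $\nu^2=1/d$ | $\Omega(1/\log K)$ |
| Theorems 1 and 2 | best possible | $\nu\le1$ | $\tilde\Theta\big(H^{7/3}(\kappa\tilde d/K)^{1/3}\big)$ |
| Theorems 1 and 2 | $\tilde\Theta(B)$ | $\nu\ge B\varrho^{-1/4}$ | $\tilde\Theta\big(H^{5/2}(\kappa\tilde d/K)^{1/2}\big)$ |

*Table 1: Worst-case rates of VIPeR for $B\asymp H$, large $K$, and the ensemble size of [NA23].*

The main ingredient of Theorem 2 is deterministic. It replaces the usual bound $|L\varphi|\le BU(x)$.

**Theorem 3.** *Let Assumption 3 hold and let $\lambda\ge1$. In every dimension, for all $X_1,\dots,X_n,x\in\mathcal X$ and all $\varphi\in\mathcal Q^*$,*
$$|L\varphi|\le CB\log^{3/2}(n+2)\,\big(U(x)^2+\|L\|_{\Sigma-a_0}\big).$$

## 6 Conclusion

Perturbing the weights of a wide ReLU network leaves an error of order $B^3/(\sigma^2+\nu^2)$ per step that the ensemble cannot detect. This term determines both the best rate at the usual initialization and the initialization needed for the rate $K^{-1/2}$.

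Our lower bound concerns this family of algorithms and is not information-theoretic. We have not treated narrow networks or $\tau>\sigma$. We leave open whether the upper bound extends to adaptive data or holds without Assumption 3.

## A Proof of Theorem 1 and Theorem 2

### A.1 Proof Overview and Preparation

We first identify the law of the trained ensemble. It is centered at the ridge estimate, and its standard deviation $\omega$ can be much smaller than $\sigma U$. For Theorem 1 we construct a point where the bias exceeds $\omega$. For Theorem 2 we bound this excess at every point. Theorem 3 is proved in Appendix B, and the lemmas of this appendix in Appendix C.

Write $\hat f(x)=\alpha^\top Y$ and $\Theta_L(y)=L[\Theta(\cdot,y)]$. The definition of $\alpha$ gives
$$\Theta_L(X_k)=\lambda\alpha_k,\qquad\Theta_L(x)=U^2=\|L\|_\Theta^2+\lambda\|\alpha\|^2.\tag{1}$$
Put $R^2=\tau^2+\nu^2$ and define
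$$\Psi(u)=R^2\big[\Sigma(u)-\Sigma(\nu^2u/R^2)\big]=\sum_{\ell\ge1}\psi_\ell u^\ell,\qquad\omega(x)^2=\|L\|_\Psi^2+\sigma^2\|\alpha\|^2.$$
Since $\psi_\ell=R^2\big(1-(1-\tau^2/R^2)^\ell\big)a_\ell$, we have
$$\psi_\ell\ge\tau^2a_\ell,\qquad\tfrac12\min\{\tau^2\ell,R^2\}\,a_\ell\le\psi_\ell\le\min\{\tau^2\ell,R^2\}\,a_\ell.\tag{2}$$

**Lemma A.1.** *Fix the inputs and $x$. Let $\iota\in(0,1)$, with $1/\iota$ at most a fixed power of $P$. Put $F^i=L[f(\cdot;W_0-\zeta^i)]+\alpha^\top\xi^i$. In the wide regime:*

*(a) With probability at least $1-\iota$, we have $|f(x;W^i)-\hat f(x)-F^i|\le\iota$ for all $i\le M$ and all $Y\in[0,2H]^n$.*

*(b) The law of $\min_iF^i$ is within Lévy distance $\iota$ of the law of $\omega(x)\min_iG_i$, where $G_1,\dots,G_M$ are independent standard normals.*

Thus a one-sided probability bound for $\omega(x)\min_iG_i$ transfers to $\min_if(x;W^i)-\hat f(x)$, with a loss of $2\iota$ in the threshold and $2\iota$ in probability. This holds even when the targets depend on $W_0$.

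### A.2 Proof of Theorem 1

Put $\Lambda=\log(2M)$. Standard Gaussian tail bounds give a constant $c_2$ such that, for every $M\ge1$,
$$\Pr(\min_iG_i\le-c_2\sqrt\Lambda)\ge0.4,\qquad\Pr(\min_iG_i\le-3\sqrt\Lambda)\le0.025.\tag{3}$$
Let $\beta=B/20\ge H$. For a small constant $c_1$, define $\epsilon$ and $\Delta$ by
$$\beta\epsilon=c_1\min\Big\{1,\frac{\beta^3}{R^2\Lambda}\Big\},\qquad\Delta=\frac{\beta\epsilon}4+\min\Big\{\frac18,\ \frac{c_2\sigma}8\sqrt{\frac{\kappa N\Lambda}n}\Big\}.\tag{4}$$

**Inputs.** Take orthonormal vectors $e_0,e_1,e_2,e_0^*,\dots,e_N^*,e_0',\dots,e_N'$ in $\mathbb R^{2N+5}$. For $1\le j\le N$, put
$$x(\vartheta)=\frac{e_0+\cos\vartheta\,e_1+\sin\vartheta\,e_2}{\sqrt2},\qquad x_j^*=\frac{e_0^*+e_j^*}{\sqrt2},\qquad x_j'=\frac{e_0'+e_j'}{\sqrt2}.$$
Let $x_0=x(0)$, and let $x_\pm$ be the two points of this circle at angle $\epsilon$ from $x_0$. Choose distinct small numbers $\vartheta_0,\dots,\vartheta_N$, as specified below. State $0$ has actions $x_+,x_-,x(\vartheta_0)$. State $j\ge1$ has actions $x_j^*,x_j',x(\vartheta_j)$.

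**Dynamics and rewards.** The initial state is $0$ with probability $1/2$, and each $j\ge1$ with probability $1/(2N)$. At odd steps, every action leads to state $0$ and pays
$$r(y)=\tfrac12+\sqrt2\,\Delta\langle e_0^*,y\rangle+\beta\langle x_0,y\rangle\arccos\langle x_0,y\rangle.$$
Hence $r(x_j^*)=\frac12+\Delta$, $r(x_j')=r(x_0)=\frac12$, and $r(x_\pm)=\frac12+\beta\epsilon\cos\epsilon$. At even steps, the reward is zero and the next state is drawn from the initial distribution.

**Behavior policy.** In state $0$, it chooses uniformly between $x_\pm$. In state $j$, it chooses $x_j^*$ with probability $1/\kappa$ and $x_j'$ otherwise.

**Assumptions.** Assumption 2 holds for the optimal policy that plays $x_+$ and $x_j^*$. Assumption 3 holds with $\bar e=\sqrt2(e_0+e_0^*+e_0')$. At odd steps, $\mathbb B_hV$ equals $r$ plus a constant $t\in[0,H+1]$. It is represented by
$$v(w)=(1+2t)\bar e+2\sqrt2\,\Delta e_0^*+2\pi\beta x_0\,1\{w^\top x_0<0\},$$
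whose norm is at most $5\sqrt6H+1+2\pi\beta<20\beta$. At even steps, $v=2t\bar e$ suffices. This proves Assumption 1. The data contain at most $2N+2$ distinct inputs, so $\tilde d\le2N+2$.

Fix an odd step $h$ and a state $j\ge1$. Let $n_\pm$ and $n_j$ count the occurrences of $x_\pm$ and $x_j^*$ among the inputs of step $h$. For large $C_0$, Chebyshev's inequality gives probability at least $0.9$ to the event
$$\mathcal E_{h,j}:\qquad|n_\pm-n/4|\le5\sqrt n,\qquad\frac n{4\kappa N}\le n_j\le\frac n{\kappa N}.$$

**Lemma A.2.** *There is an absolute constant $C_1$ such that, for all sufficiently small $c_1$ and large $C_0$, on $\mathcal E_{h,j}$,*
$$\hat f(x_0)-\hat f(x_j^*)\ge\tfrac34\beta\epsilon-\Delta,\qquad\omega(x_j^*)\ge\frac\sigma4\sqrt{\frac{\kappa N}n},\qquad\omega(x_0)\le C_1\Big(R\epsilon^{3/2}+\frac{\omega(x_j^*)}{\sqrt\kappa}\Big).$$

*Proof of Theorem 1.* Choose the constants so that $3C_1\sqrt{c_1}\le1/4$ and $3C_1/\sqrt{C_0}\le c_2/2$. By (4), $R\sqrt{\Lambda\epsilon}\le\sqrt{c_1}\beta$. On $\mathcal E_{h,j}$, Lemma A.2 therefore gives
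$$\big[\hat f(x_0)-3\sqrt\Lambda\,\omega(x_0)\big]-\big[\hat f(x_j^*)-c_2\sqrt\Lambda\,\omega(x_j^*)\big]\ge\frac{\beta\epsilon}2-\Delta+\frac{c_2}2\sqrt\Lambda\,\omega(x_j^*)\ge\frac{\beta\epsilon}4.\tag{5}$$

The functions $\alpha,\omega,r$ are continuous in the test point. The targets are bounded, and only finitely many input sequences are possible. We can thus choose the $\vartheta_j$ so small that replacing $x_0$ by $x(\vartheta_j)$ changes both $r$ and the first bracket of (5) by at most $\beta\epsilon/10$.

Condition on inputs in $\mathcal E_{h,j}$. Apply Lemma A.1 at $x(\vartheta_j)$ and $x_j^*$ with $\iota=\beta\epsilon/100$. By (3) and (5), with probability at least $0.4-0.025-4\iota\ge0.3$,
$$\min_if(x(\vartheta_j);W^i)>\min_if(x_j^*;W^i).$$
Call $(h,j)$ *bad* when this happens. Clipping is monotone, so at a bad pair the policy plays $x_j^*$ with probability at most $1/2$. Both other actions pay at least $0.6\Delta$ less. The loss at a bad pair is therefore at least $\Delta/4$.

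Each pair is bad with probability at least $1/4$. By Markov's inequality, with probability at least $1/7$, at least one eighth of the pairs are bad. Transitions do not depend on actions, so the losses add:
$$\mathrm{SubOpt}(\tilde\pi)\ge\frac H2\cdot\frac12\cdot\frac18\cdot\frac\Delta4.$$
Substituting (4) proves the theorem. ∎

### A.3 Proof of Theorem 2

**Lemma A.3.** *If $\tau=\sigma>0$, then $U^2\le C\big(\omega/\sigma+(\omega/R)^{2/3}\big)$ at every point.*

*Proof of Theorem 2.* Fix $h$ and put $\varphi=\mathbb B_h\tilde V_{h+1}$. Since $\varphi=2\mathbb B_h(\tilde V_{h+1}/2)-\mathbb B_h0$, we have $\varphi/3\in\mathcal Q^*$. With $\varepsilon_k=Y_k-\varphi(X_k)$,
$$\hat f(x)-\varphi(x)=-L\varphi+\alpha^\top\varepsilon.$$

**Bias.** By (2), $\|L\|_{\Sigma-a_0}\le\omega/\sigma$. Theorem 3, Lemma A.3, the condition on $q\sigma$ and Young's inequality give
$$|L\varphi|\le CB\log^{3/2}(3K)\Big(\frac\omega\sigma+\Big(\frac\omega R\Big)^{2/3}\Big)\le\frac23q\omega+E,\qquad E:=\frac{CB^3\log^{9/2}(3K)}{q^2R^2}.$$

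**Noise.** Condition on the inputs of step $h$, the other buckets and the algorithm's randomness. The $\varepsilon_k$ are then independent and centered, and each lies in an interval of length $2H$. By Hoeffding's inequality, with probability at least $1-\delta$, for all $x$ and $h$,
$$|\alpha^\top\varepsilon|\le H\|\alpha\|\sqrt{2\log(2SAH/\delta)}\le\tfrac13q\omega.$$

**Ensemble.** Each of the inequalities $-\bar q\le\min_iG_i\le-q$ fails with probability at most $\delta/(SAH)$. The condition on $M$ implies $M\Phi(-q)\ge1/2$, and hence $q\le\bar q$. Apply Lemma A.1 with $\iota=\delta/(4SAHK)$. Together with the two preceding bounds, this shows that with probability at least $1-4\delta$, for all $x$ and $h$,
$$-E-2\iota\le\varphi(x)-\min_if(x;W^i)\le2\bar q\,\omega(x)+E+2\iota.$$
The same bounds hold for $\mathrm{err}_h=\varphi-\tilde Q_h$, because $\varphi$ takes values in the clipping interval.

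For a greedy policy, Lemma 3.1 of Jin et al. (2021) gives
$$\mathrm{SubOpt}(\tilde\pi;s_1)\le\sum_h\big(\mathbb E_{\pi^*}[\mathrm{err}_h\mid s_1]-\mathbb E_{\tilde\pi}[\mathrm{err}_h\mid s_1]\big).$$
Equations (1) and (2) give $\omega\le\sigma U$. The first claim follows.

The second claim uses the standard elliptical potential argument. Let $U^{(k)}\ge U$ be computed from the first $k$ inputs, and put $A_k=U^{(k-1)}(X_k)^2\in[0,1]$. Then $\mathbb E[e^{-A_k}\mid X_{<k}]\le\exp(-\frac12\mathbb E[A_k\mid X_{<k}])$. By Markov's inequality for the associated supermartingale, with probability at least $1-\delta/H$,
$$n\,\mathbb E_{d_h^\mu}U^2\le\sum_k\mathbb E[A_k\mid X_{<k}]\le2\sum_kA_k+2\log(H/\delta).$$
Since $\sum_k\log(1+A_k/\lambda)=\log\det(I+\mathcal K/\lambda)$, we have $\sum_kA_k\le4\tilde d\log(1+n)$. Finally, $\mathbb E_{d_h^*}U\le(\kappa\,\mathbb E_{d_h^\mu}U^2)^{1/2}$. ∎

### A.4 Proof of the Corollaries

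*Proof of Corollary 1.* Take $H=N=1$. The prescribed $M$ is a constant and $\lambda\le2$. The prescribed $\sigma$ depends on the data only through the inputs, and $\sigma^2\le C\log K$ because $\tilde d\le4$.

The proof of Theorem 1 conditions on the inputs. It therefore still applies if, in (4), we replace $R^2$ by a deterministic upper bound and take $\Delta=\beta\epsilon/4$. This upper bound is $C\log K$ when $\tau=\sigma$, and $2$ when $\tau=\sigma/\sqrt m$.

On this instance, both theorems of [NA23] assert sub-optimality $\tilde O(K^{-1/2})$ at polynomial width, with probability greater than $6/7$. For their Theorem 1, note that their width at an input observed $t$ times is at most $t^{-1/2}$, and each optimal action is observed $\Omega(K)$ times with probability tending to one. Both assertions contradict the lower bound. ∎

*Proof of Corollary 2.* Take $N=\lfloor\tilde d/2\rfloor-1$ in Theorem 1, and put $t=\sigma\sqrt\Lambda$. If $\sigma\ge\nu$, the two terms sum to at least $c(t\sqrt\varrho+B^3/t^2)\ge cB\varrho^{1/3}$. Otherwise the second term is at least $B^3/(2\nu^2\Lambda)$. Parts (a) and (b) follow by substitution in Theorem 2 with $q=1$. ∎

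## B Proof of Theorem 3

### B.1 A weighted energy inequality

Put $D=\|L\|_{\Sigma-a_0}$ and $\bar\phi(y)=\phi(y)-\phi(x)$. Let $\Gamma(y,z)=\mathbb E\langle\bar\phi(y),\bar\phi(z)\rangle$. Its pointwise square $\Gamma^2$ is the kernel of the feature $\bar\phi\otimes\bar\phi$.

**Lemma B.1.** *Under Assumption 3, $\|L\|_{\Gamma^2}\le C(U^2+D)$.*

*Proof.* Put $\gamma=\frac12-\Theta\ge0$, $\gamma_x=\gamma(x,\cdot)$ and $m_0=L1$. Then
$$\Gamma(y,z)=\gamma_x(y)+\gamma_x(z)-\gamma(y,z),\qquad L[\gamma(y,\cdot)]=m_0/2-\Theta_L(y).$$
In particular $L\gamma_x=m_0/2-U^2$. Expanding the square gives the identity
$$\|L\|_{\Gamma^2}^2=2U^4-\tfrac12m_0^2+4L[\gamma_x\Theta_L]+2m_0L[\gamma_x^2]+(L\otimes L)\gamma^2.\tag{6}$$
Since $\gamma_x(x)=0$, equation (1) gives
$$L[\gamma_x\Theta_L]=-\lambda\sum_k\alpha_k^2\gamma_x(X_k)\le0.$$
It remains to bound the last two terms of (6) by $CD^2$.

On $\mathcal X$, the kernel
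$$\tilde u=\tfrac18(9u-1)=\tfrac98\,y^\top(I-\bar e\bar e^\top/9)z$$
is positive semidefinite with unit diagonal. Write $\Sigma-a_0=\sum_{j\ge0}\tilde a_j\tilde u^j$ and $\gamma^2=\sum_{j\ge0}\tilde g_j\tilde u^j$. We claim that $|\tilde g_j|\le C\tilde a_j$.

First, $\tilde a_j=\sum_{\ell\ge1}a_\ell\Pr(\mathrm{Bin}(\ell,8/9)=j)$ is positive for every $j$. For large $j$, each even $\ell$ within $\sqrt j$ of $9j/8$ contributes at least $cj^{-5/2}j^{-1/2}$, by Stirling's formula. Hence $\tilde a_j\ge c(1+j)^{-5/2}$.

Second, $\arccos u=\sqrt{1-u}\,\mathsf A(u)$, where $\mathsf A$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$. Since $\gamma=\frac{1-u}2+\frac{u\arccos u}{2\pi}$,
$$\gamma^2=\frac{(1-u)^2}4+\frac{u^2(1-u)\mathsf A(u)^2}{4\pi^2}+(1-u)^{3/2}\frac{u\mathsf A(u)}{2\pi}.$$
This has the form $\mathsf A_1(\tilde u)+(1-\tilde u)^{3/2}\mathsf A_2(\tilde u)$, with $\mathsf A_1,\mathsf A_2$ holomorphic for $|\tilde u|<5/4$. Their coefficients decay geometrically, while those of $(1-\tilde u)^{3/2}$ are $O((1+j)^{-5/2})$. Convolution gives $|\tilde g_j|\le C(1+j)^{-5/2}$, proving the claim.

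Put $n_j^*=\|L\|_{\tilde u^j}$, so that $D^2=\sum_j\tilde a_j(n_j^*)^2$. The claim and Cauchy–Schwarz give
$$|m_0|=n_0^*\le CD,\qquad|L[\gamma_x^2]|\le\sum_j|\tilde g_j|n_j^*\le CD,\qquad|(L\otimes L)\gamma^2|\le CD^2.$$
Substituting in (6) completes the proof. ∎

### B.2 Localization of the residual

*Proof of Theorem 3.* Since $|L\varphi|\le B\,\mathbb E\|L\phi\|$, it suffices to bound $\mathbb E\|L\phi\|$. We show that $L\phi$ is concentrated on neurons whose activation boundary passes near $x$.

Write $t=w^\top x$, $p=\log(n+2)$, and $\|\cdot\|_2$ for the $L^2$ norm over $w$. By (1), $\|\alpha\|\le1$, so $1+\|\alpha\|_1\le n+2$. Also,
$$U^2=\lambda\Big\langle\phi(x),\Big(\lambda I+\sum_k\phi(X_k)\otimes\phi(X_k)\Big)^{-1}\phi(x)\Big\rangle\ge\frac{\lambda/2}{\lambda+n/2}\ge\frac1{n+2}.\tag{7}$$

Decompose $\phi(y)=y1\{t\ge0\}+\chi(y)$. The feature $\chi(y)$ vanishes unless $w$ separates $x$ from $y$. Because $\mathbb E\phi(y)=y/2$,
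$$\chi(y)=\bar\phi(y)-2\,\mathbb E[\bar\phi(y)]\,1\{t\ge0\}.$$
Thus $\chi$ is the image of $\bar\phi$ under a linear operator of norm at most $3$. Moreover $\|L[y]\|\le2D$, since $a_1=1/4$.

Fix $\rho\in(0,1]$. Put $T=\lceil(4p/\rho)^2\rceil$ and define the cutoff
$$\mathsf g(y)=\frac1T\sum_{i=T}^{2T-1}\langle x,y\rangle^{2i}.$$
Its squared norm in the reproducing kernel Hilbert space of $\Theta$ is at most $\sum_i(2i\,a_{2i}T^2)^{-1}\le C\sqrt T$. Hence $\mathsf g(y)-1=\langle v,\bar\phi(y)\rangle$ for some $v$ with $\|v\|_2\le C\sqrt{p/\rho}$. Contracting $L[\bar\phi\otimes\bar\phi]$ with $v$ and using Lemma B.1 gives
$$\|L[(1-\mathsf g)\chi]\|_2\le C\sqrt{p/\rho}\,(U^2+D).\tag{8}$$

We next bound $\mathsf g\chi$ on $\{|t|\ge\rho\}$. Let $y\in\mathcal X$ and $u=\langle x,y\rangle$. Since $\tilde u\ge-1$, we have $u\ge-7/9$. If $|u|\le7/9$, then $\mathsf g(y)^2\le u^{4T}\le e^{-T}$. If $7/9<u<1$, write $w^\top y=ut+\sqrt{1-u^2}\,G$ with $G$ an independent standard normal. The Gaussian tail bound gives
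$$\|1_{|t|\ge\rho}\,\mathsf g(y)\chi(y)\|_2^2\le\exp\Big(-2T(1-u^2)-\frac{\rho^2}{4(1-u^2)}\Big)\le e^{-\rho\sqrt T}.$$
If $u=1$, then $\chi(y)=0$. In every case $\|1_{|t|\ge\rho}\,\mathsf g(y)\chi(y)\|_2\le(n+2)^{-2}$.

Summing over the points of $L$ and using (7), we get $\|1_{|t|\ge\rho}L[\mathsf g\chi]\|_2\le U^2$. Together with (8) and the bound on $L[y]$, this yields
$$\|1_{|t|\ge\rho}L\phi\|_2\le C\sqrt{p/\rho}\,(U^2+D).\tag{9}$$

Let $I=\lceil\log_2(n+2)\rceil$. The set $\{\rho\le|t|<2\rho\}$ has probability at most $\rho$. By (9) and Cauchy–Schwarz, each such set with $\rho=2^{-1},\dots,2^{-I}$ contributes at most $C\sqrt p\,(U^2+D)$ to $\mathbb E\|L\phi\|$. The same holds for $\{|t|\ge1\}$. The remaining set has probability at most $2^{-I}\le U^2$, so it contributes at most $U\|L\phi\|_2\le U^2$. Adding these $I+2$ terms proves the theorem. ∎

## C Proofs of Lemmas in Appendix A

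### C.1 Proof of Lemma A.1

Write $O_*(v)$ for a quantity bounded by a fixed power of $P$ times $v$. By Markov's inequality, a nonnegative quantity with expectation $O_*(v)$ is itself $O_*(v)$ outside an event of probability $\iota/10$. This holds simultaneously for all members and all points $z,z'\in\{x,X_1,\dots,X_n\}$. We consider one member and use $i$ to index its neurons.

**Step 1: A reference path.** Put $\bar W(t)=W_0-t\zeta$ for $t\in[0,1]$, and $Z=f(\cdot;\bar W(1))$. Fix $\epsilon_0\in(0,1)$. With probability at least $1-\iota$, we have $\|\xi\|=O_*(1)$ and the following four facts. None of them involves $Y$.

(i) We have $\sup_t|f(z;\bar W(t))|=O_*(1)$ and $\sup_{t\ge1-\epsilon_0}|f(z;\bar W(t))-Z(z)|=O_*(\epsilon_0)$. Indeed, given the initialization, $\partial_tf(z;\bar W(t))$ is a sum of independent terms. Their means cancel in pairs and their variances sum to at most $\tau^2$. Integrate $\mathbb E|\partial_tf|\le\tau$ and use $f(z;W_0)=0$.

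(ii) For all $t$ and $v\ge0$, the fraction of neurons with $|\bar w_i(t)^\top z|\le v$ is at most $v/\nu+O_*(m^{-1/2})$. Within each half of the network, the pairs $(w_i^\top z,\zeta_i^\top z)$ are i.i.d. The event is a planar strip of probability at most $v/\nu$. Strips have bounded VC dimension, so the expected uniform deviation is $O(m^{-1/2})$.

(iii) The fraction of neurons with $|\bar w_i(1)^\top z|\le\epsilon_0|\zeta_i^\top z|$ is $O_*(\epsilon_0)$. Conditioning on $\zeta$ shows that its expectation is at most $\epsilon_0\tau/\nu$.

(iv) We have $\langle g(z;\bar W(1)),g(z';\bar W(1))\rangle=\Theta(z,z')+O_*(m^{-1/2})$, because the neurons in each half of $\bar W(1)$ are independent isotropic Gaussians.

**Step 2: Gradient descent follows the path.** Let $W_j$ be the iterates. Put $\bar W_j=\bar W(1-(1-\eta\lambda)^j)$ and $\Delta_j=W_j-\bar W_j$. Let $\mathsf G_j$ have columns $g(X_k;W_j)$, so that $\|\mathsf G_j\|^2\le n$. The update is
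$$\Delta_{j+1}=(1-\eta\lambda)\Delta_j-\eta\mathsf G_j\rho_j,\qquad\rho_j=f(X;W_j)-Y-\xi.\tag{10}$$
Since $f(z;W)=g(z;W)^\top W$,
$$f(z;W_j)=f(z;\bar W_j)+g(z;W_j)^\top\Delta_j+e_j(z),\qquad e_j(z)=\big(g(z;W_j)-g(z;\bar W_j)\big)^\top\bar W_j.\tag{11}$$

We prove by induction that $|e_j(z)|\le1$. Suppose this holds before step $j$, and substitute (11) in (10). The matrices $I-\eta(\lambda I+\mathsf G_{j'}\mathsf G_{j'}^\top)$ have norm at most $1-\eta\lambda$, and the remaining term is $\eta\,O_*(1)$ by (i). Hence $\|\Delta_{j'}\|=O_*(1)$ for $j'\le j$, and $\|\rho_{j'}\|=O_*(1)$ for $j'<j$. These bounds do not depend on $j$.

Reading (10) neuron by neuron now shows that each neuron of $\Delta_j$ has norm $O_*(m^{-1/2})$. A neuron contributes to $e_j(z)$ only if its activation differs between $W_j$ and $\bar W_j$. Its preactivation at $\bar W_j$ is then $O_*(m^{-1/2})$. By (ii), there are $O_*(\sqrt m)$ such neurons, and each contributes $O_*(1/m)$. Thus $e_j(z)=O_*(m^{-1/2})$, which closes the induction in the wide regime.

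**Step 3: Convergence.** Let $\mathsf G$ have columns $g(X_k;\bar W(1))$, and put $\epsilon_1=m^{-1/4}+\sqrt{\epsilon_0}$. Suppose $(1-\eta\lambda)^{\lfloor J/2\rfloor}\le\epsilon_0$. For $j\ge\lfloor J/2\rfloor$, Step 2 and (iii) give $\|g(z;W_j)-g(z;\bar W(1))\|=O_*(\epsilon_1)$. With (i), the recursion becomes
$$\Delta_{j+1}=\big(I-\eta(\lambda I+\mathsf G\mathsf G^\top)\big)\Delta_j+\eta\mathsf G\big(Y+\xi-Z(X)\big)+\eta\,O_*(\epsilon_1).$$
By contraction,
$$\Delta_J=\mathsf G(\mathsf G^\top\mathsf G+\lambda I)^{-1}\big(Y+\xi-Z(X)\big)+O_*(\epsilon_1).$$
Equation (11) and (iv) now give $f(x;W_J)=Z(x)+\alpha^\top(Y+\xi-Z(X))+O_*(\epsilon_1)$. Taking $\epsilon_0$ to be a sufficiently large negative power of $P$ proves (a).

**Step 4: Gaussian approximation.** Given the initialization, $LZ$ is a sum of independent neuron contributions whose means cancel in pairs. Its conditional variance is an average of $m/2$ i.i.d. variables, each at most $\tau^2(1+\|\alpha\|_1)^2=O_*(1)$.

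To compute their mean, let $w_1$ be an initial neuron and let $\zeta_1,\zeta_1'$ be independent perturbations of it. Then
$$\mathbb E\big[((w_1-\zeta_1)^\top y)_+((w_1-\zeta_1)^\top z)_+\big]=R^2\Sigma(u),$$
$$\mathbb E\big[((w_1-\zeta_1)^\top y)_+((w_1-\zeta_1')^\top z)_+\big]=R^2\Sigma(\nu^2u/R^2).$$
The mean conditional covariance is their difference, $\Psi(u)$. Outside an event of probability $\iota/2$, the conditional variance of $LZ$ is therefore $\|L\|_\Psi^2+O_*(m^{-1/2})$.

The third absolute moments of the centered contributions sum to $O_*(m^{-1/2})$. Lindeberg replacement with a smooth step function then puts the conditional law of $LZ+\alpha^\top\xi$ within Lévy distance $O_*(m^{-1/8})\le\iota/(2M)$ of $\mathcal N(0,\omega^2)$. The members are conditionally i.i.d., and $v\mapsto1-(1-v)^M$ is $M$-Lipschitz on $[0,1]$. This proves (b). ∎

### C.2 Proof of Lemma A.2

The families $\{x(\vartheta)\}$, $\{x_i^*\}$ and $\{x_i'\}$ are mutually orthogonal, and $\Theta(0)=0$. Ridge regression therefore treats them separately.

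Within a family, any two distinct observed points have the same kernel value, say $\frac12-\gamma_0$. Suppose the point $y_i$ occurs $n_i$ times. Let $p_i$ be the total weight that $\alpha$ gives it, and put $p=\sum_ip_i$. Equation (1) becomes
$$p_i=\theta_i\big(\Theta(x,y_i)-(\tfrac12-\gamma_0)p\big),\qquad\theta_i=\frac{n_i}{\gamma_0n_i+\lambda}.\tag{12}$$

**The optimal action.** For $x=x_j^*$ we have $\gamma_0=1/3$, $\theta_i\le3$ and $n_j\ge\lambda$. Write $p^*$ for the total weight. Summing (12) gives
$$1-p^*=\frac{1-\theta_j/3}{1+\sum_i\theta_i/6}\ge\frac{3\lambda/(4n_j)}{3N/2}\ge\frac{\lambda\kappa}{2n},\qquad p_j\ge\frac{\theta_j}3\ge\frac14.$$
Thus $\|\alpha\|^2\ge p_j^2/n_j\ge\kappa N/(16n)$. The linear term of $\Psi$ gives
$$\|L\|_\Psi\ge\frac\tau2\big|\langle e_0^*,L[y]\rangle\big|=\frac{\tau(1-p^*)}{2\sqrt2}.$$
Consequently,
$$\omega(x_j^*)\ge\max\Big\{\frac\sigma4\sqrt{\frac{\kappa N}n},\ \frac{\tau\lambda\kappa}{6n}\Big\}.\tag{13}$$

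**The unobserved action.** Let $x=x_0$, and write $p^0$ for the total weight. Since $\langle x_+,x_-\rangle=(2\cos\epsilon-1)^2$, the angle between $x_+$ and $x_-$ is $\epsilon'=2\epsilon+O(\epsilon^3)$. We use the expansions
$$\Theta(\cos t)=\tfrac12-\tfrac t{2\pi}+O(t^2),\qquad\Sigma(\cos t)=\tfrac12-\tfrac{t^2}4+O(t^3).$$
They give $\gamma_0=\epsilon/\pi+O(\epsilon^2)$. Also $(\theta_++\theta_-)^{-1}=\gamma_0/2+O(\lambda/n)$. By (12),
$$p^0=\frac{\Theta(\cos\epsilon)}{\frac12-\gamma_0+(\theta_++\theta_-)^{-1}}=1+O(\epsilon^2+\lambda/n).$$
The ratio $p_+/p_-=\theta_+/\theta_-$ lies between $1$ and $n_+/n_-$. Hence $p_\pm=\frac12+O(\epsilon^2+\lambda/n+n^{-1/2})$ and $\|\alpha\|^2\le C/n$.

Let $L_0\varphi=\varphi(x_0)-\frac12\varphi(x_+)-\frac12\varphi(x_-)$. The quadratic terms cancel in
$$\|L_0\|_\Sigma^2=\tfrac32\Sigma(1)-2\Sigma(\cos\epsilon)+\tfrac12\Sigma(\cos\epsilon')=O(\epsilon^3).$$
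By (2), $\|L_0\|_\Psi\le R\|L_0\|_\Sigma$ and $\Psi(1)\le\tau^2/2$. The triangle inequality and $\tau\le\min\{\sigma,R\}$ give
$$\omega(x_0)\le C\big(R\epsilon^{3/2}+\tau\lambda/n+\sigma/\sqrt n\big).$$
Together with (13), this proves both claims about $\omega$.

**The means.** The targets are $Y_k=r(X_k)+\tilde V_{h+1}(0)$. With $v=\frac12+\tilde V_{h+1}(0)\in[0,2H]$,
$$\hat f(x_0)-\hat f(x_j^*)=v(p^0-p^*)+p^0\beta\epsilon\cos\epsilon-p^*\Delta.$$
For large $C_0$, the bounds above give $p^0-p^*\ge-C\epsilon^2$ and $p^*\le1$. For small $c_1$, we also have $p^0\cos\epsilon\ge0.9$ and $2CH\epsilon^2\le0.15\,\beta\epsilon$, because $H\le\beta$ and $\epsilon\le c_1$. The difference is therefore at least $\frac34\beta\epsilon-\Delta$. ∎

### C.3 Proof of Lemma A.3

Put $t_\ell=L[\langle x,\cdot\rangle^\ell]$, so that $|t_\ell|\le\|L\|_{u^\ell}$. Then
$$U^2=\sum_\ell\ell a_\ell t_\ell,\qquad\sum_\ell\psi_\ell t_\ell^2\le\omega^2,\qquad\sum_\ell\ell a_\ell t_\ell^2\le U^2.$$
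Split the first sum at a real number $T>0$. Cauchy–Schwarz and (2) give
$$U^2\le\omega\Big(2\sum_{\ell\le T}\Big(\frac{\ell a_\ell}{\sigma^2}+\frac{\ell^2a_\ell}{R^2}\Big)\Big)^{1/2}+U\Big(\sum_{\ell>T}\ell a_\ell\Big)^{1/2}\le C\omega\Big(\frac1\sigma+\frac{T^{1/4}}R\Big)+\frac{CU}{T^{1/4}}.$$
Choosing $T^{1/4}=2C/U$ yields $U^2\le C'\omega/\sigma+C'\omega/(RU)$. Hence either $U^2\le2C'\omega/\sigma$ or $U^3\le2C'\omega/R$, and the lemma follows. ∎
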